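# HOW MANY SOLUTIONS OF AN ABSOLUTE VALUE EQUATION CAN ONE KELLOGG-TYPE METHOD ATTRACT ROBUSTLY?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balani and Beik apply their Kellogg-type iteration to an absolute value equation $Ax-|x|=b$ with $2^n$ solutions, changing the splittings for each solution computed. This paper bounds the number of solutions without zero entries that one method of their class can serve. Let $\theta=\min\{\|A\|_2,\rho(|A|)\}$. If $\theta<1$, a method is locally contractive in a common norm at no more than $2^{(1+\theta)n/2}$ such solutions. This bound covers the local convergence criterion of Balani and Beik, and for even $n$ it is attained in the limit $\theta\to0$. If $\theta<1$ or the equation has exactly $2^n$ solutions, a method attracts at most $2^{n-n/(2\Lambda)}$ such solutions with error amplification at most $\Lambda$ in the maximum norm. The constant $1/2$ in this exponent is best possible. The asymptotic convergence factor alone gives no comparable bound: for $A=0$ and $b=-\mathbf 1$, at most $2^{2\sqrt n+1}$ methods suffice for finite local termination at every solution.

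**Key words.** Absolute value equation, Splitting, Multiple solutions, Local convergence, Lower bound, Signature matrix.

**AMS subject classifications.** 65F10, 65H10, 90C33, 05D05.

## 1. Introduction.

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The absolute value equation (AVE)

$$Ax-|x|=b \tag{1.1}$$

may have a solution in every orthant. Mangasarian and Meyer [9, Proposition 6] proved that it has exactly $2^n$ solutions if $b<0$ and $\|A\|_\infty<\frac12\min_i|b_i|/\max_i|b_i|$. Weaker sufficient conditions are due to Hladík [7]; see also the survey [8].

From two splittings $A=M_1-N_1=M_2-N_2$ and parameters $\tau\in\mathbb R$, $\gamma>0$, Balani and Beik [1] recently built the Kellogg-type iteration

$$\begin{cases}\bar x^{(k+1)}=M_1^{-1}(N_2\bar y^{(k)}+\gamma\bar z^{(k)}+b),\\ \bar y^{(k+1)}=M_2^{-1}N_1\bar x^{(k+1)},\\ \gamma\bar z^{(k+1)}=(1-\tau)|\bar x^{(k)}+\bar y^{(k)}|+\tau|\bar x^{(k+1)}+\bar y^{(k+1)}|.\end{cases}\tag{1.2}$$

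Besides a global convergence theorem, they give a local criterion intended for equations with several solutions [1, Remark 2.7]. They also compute four of the $2^{1000}$ solutions of a test problem, using four different pairs of splittings [1, Example 3.5]. A fuller analysis of the nonunique case is left open there.

We ask how far one can improve on using one method per solution. The only general limit known to us comes from an index argument: the attracted solutions share the sign of a determinant, so at most half of the $2^n$ solutions are attracted. Curto, Geneson and Morrison [3, Corollary 2.7] obtain the bound $2^{n-1}$ in this way for threshold-linear networks. This shows only that two methods are needed.

In this paper we prove that exponentially many methods are needed under either of two robustness requirements. Suppose that (1.1) has exactly $2^n$ solutions, and put

$$\theta:=\min\{\|A\|_2,\ \rho(|A|)\}\le\|A\|_\infty. \tag{1.3}$$

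If $\theta<1$ and each method must be contractive in one norm at all the solutions assigned to it, then at least $2^{(1-\theta)n/2}$ methods are needed. The criterion of [1] is of this kind. If instead each solution must be attracted with amplification factor at most $\Lambda$, as defined in (2.8), then at least $2^{n/(2\Lambda)}$ methods are needed. For the equation $|x|=\mathbf 1$ and an integer $2\Lambda\ge3$, we show that $2^{\lceil n/(2\Lambda-1)\rceil}$ methods suffice.

Both lower bounds rest on a weighted form of the satisfiability coding lemma of Paturi, Pudlák and Zane [10], whose random-ordering argument we follow. The weights are akin to the fractional certificates of Boolean function complexity [11]. The main step here is to extract such weights from the iteration.

Section 2 contains the two bounds. Section 3 applies the underlying argument to the test problem of [1] and gives examples showing in what sense the bounds are sharp. Section 4 lists the questions that remain.

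Throughout, $\rho(\cdot)$ is the spectral radius, $e_i$ is the $i$th unit vector, and $\mathbf 1$ is the vector of ones. A *signature matrix* is a matrix $D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_i=\pm1$. For two such matrices we write $\mathcal I(D,D')=\{j: d_j\ne d_j'\}$. A solution $x^*$ is *strict* if it has no zero entry, and its *signature* is then $\operatorname{diag}(\operatorname{sign}(x^*))$.

## 2. Main results.

We first eliminate the auxiliary vectors from (1.2). As in [1, Remark 2.7], the iteration is started with $\bar y^{(0)}=M_2^{-1}N_1\bar x^{(0)}$ and $\gamma\bar z^{(0)}=|\bar x^{(0)}+\bar y^{(0)}|$. Set $W=I+M_2^{-1}N_1$ and $P=WM_1^{-1}$.

**PROPOSITION 2.1.** *The approximate solutions $x^{(k)}=\bar x^{(k)}+\bar y^{(k)}$ satisfy*

$$x^{(k+1)}=x^{(k)}+P\big(\tau|x^{(k)}|+(1-\tau)|x^{(k-1)}|+b-Ax^{(k)}\big),\qquad x^{(-1)}=x^{(0)}. \tag{2.4}$$

*Every nonsingular matrix $P$ arises from some pair of splittings of $A$.*

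*Proof.* We have $x^{(k)}=W\bar x^{(k)}$ and $N_2M_2^{-1}N_1=N_1-A(W-I)=M_1-AW$. Hence

$$\bar x^{(k+1)}=\bar x^{(k)}+M_1^{-1}(\gamma\bar z^{(k)}+b-Ax^{(k)}),$$

and multiplication by $W$ gives (2.4). Given $P$, choose $\omega\ne0$ such that $\omega I-A$ and $\omega P-I$ are nonsingular. The matrices $M_1=\omega I$ and $M_2=(\omega I-A)(\omega P-I)^{-1}$ give $W=\omega P$, as required. ∎

If $W$ is singular, adding a null vector of $W$ to $\bar x^{(0)}$ shifts every $\bar x^{(k)}$ by that vector, so no fixed point of (1.2) is isolated. We therefore define a *method* to be a pair $(P,\tau)$ with $P$ nonsingular. The case $\tau=1$ includes every iteration $Mx^{(k+1)}=Nx^{(k)}+|x^{(k)}|+b$ with $A=M-N$, and in particular the exact Douglas–Rachford method of [2].

Near a strict solution $x^*$ with signature $D$, the pair of errors $(x^{(k)}-x^*;\,x^{(k-1)}-x^*)$ is multiplied in each step by

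$$\mathcal G_D=\begin{bmatrix}I-PA+\tau PD&(1-\tau)PD\\ I&0\end{bmatrix}.$$

The method *attracts* $x^*$ if $\rho(\mathcal G_D)<1$. Taking a Schur complement gives

$$\det(I-z\mathcal G_D)=\det C_D(z),\qquad C_D(z):=(1-z)I+zP\big(A-\psi(z)D\big), \tag{2.5}$$

where $\psi(z)=\tau+(1-\tau)z$. We use the same notation when $D$ is replaced by an arbitrary matrix. If $x^*$ is attracted, then $C_D(z)$ is nonsingular for $|z|\le1$. In particular, $A-D$ is nonsingular and $x^*=(A-D)^{-1}b$. Counting attracted solutions is thus the same as counting their signatures.

Two lemmas are needed for both bounds.

**LEMMA 2.2.** *(i) If $\Delta$ is a real diagonal matrix whose diagonal entries all exceed $\theta$ in modulus, then $\det(\Delta-A)$ is nonzero and has the sign of $\det\Delta$.*

*(ii) Suppose that $\theta<1$ or that (1.1) has exactly $2^n$ solutions. Then $\det(A-D)\det(A-D')<0$ whenever the signature matrices $D,D'$ differ in exactly one entry. In the second case, all solutions are strict.*

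*Proof.* In (i) we have $\rho(\Delta^{-1}A)<1$, so $\det(I-\Delta^{-1}A)>0$. This also proves (ii) when $\theta<1$.

Suppose that there are exactly $2^n$ solutions. Those lying in a closed orthant form a convex set, so each closed orthant contains at most one. By counting, every solution is strict and every signature occurs. Each $A-D$ is nonsingular, because the solution with signature $D$ is isolated.

Let $x,x'$ be the solutions with signatures $D,D'$, where $\mathcal I(D,D')=\{i\}$. The matrices $A-D$ and $A-D'$ differ only in column $i$. Cramer's rule therefore gives $x_i\det(A-D)=x_i'\det(A-D')$, and the claim follows from $x_ix_i'<0$. ∎

**LEMMA 2.3.** *Let $\mathcal S$ be a set of signature matrices of order $n$, and let $0<\eta\le1$. Suppose that for every $D\in\mathcal S$ and every index $i$ there are weights $w_j\ge0$, $j\ne i$, such that $\sum_{j\ne i}w_j\le1-\eta$ and*

$$\sum_{j\in\mathcal I(D,D')\setminus\{i\}}w_j\ge\eta\qquad\text{for all }D'\in\mathcal S\text{ with }d_i'\ne d_i. \tag{2.6}$$

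*Then $|\mathcal S|\le2^{(1-\eta)n}$.*

*Proof.* We begin with an elementary claim. Take $m$ items with nonnegative weights of total $s$, together with one marked item, and order them uniformly at random. Then, for every $c>0$, the total weight preceding the marked item is less than $c$ with probability at least $c/(c+s)$.

We use induction on $m$, the case $m=0$ being clear. If the marked item comes first, the event occurs. If an item of weight $w_j<c$ comes first, the conditional probability is at least

$$\frac{c-w_j}{(c-w_j)+(s-w_j)}\ge\frac{c-w_j}{c+s}.$$

The right-hand side is also a valid lower bound when $w_j\ge c$. Averaging over the first item gives

$$\frac1{m+1}\Big(1+\frac{mc-s}{c+s}\Big)=\frac c{c+s}.$$

This proves the claim. By symmetry, it also holds for the weight following the marked item.

Assume that $\mathcal S$ is nonempty, and let $\pi$ be an ordering of $\{1,\dots,n\}$. Call $i$ *forced* for $D\in\mathcal S$ if every $D'\in\mathcal S$ that agrees with $D$ at all indices preceding $i$ also agrees with it at $i$. Let $f_\pi(D)$ be the number of forced indices. By (2.6), the index $i$ is forced whenever the weight following it is less than $\eta$. The claim with $c=\eta$ shows that this has probability at least $\eta$ for random $\pi$. Thus $\mathbb E f_\pi(D)\ge\eta n$.

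For fixed $\pi$, generate a member of $\mathcal S$ entry by entry in the order $\pi$. Toss a fair coin when both signs can be completed to a member of $\mathcal S$, and otherwise take the only possible sign. The outcome is $D$ with probability $2^{f_\pi(D)-n}$. Averaging over $\pi$ and using Jensen's inequality, we obtain

$$1=\sum_{D\in\mathcal S}\mathbb E\,2^{f_\pi(D)-n}\ge|\mathcal S|\,2^{\eta n-n}.\qquad∎$$

The first bound is a statement about matrices alone.

**THEOREM 2.4.** *Let $\theta<1$, and let $\mathcal S$ be a set of signature matrices such that $A-\Delta$ is nonsingular for every $\Delta$ in the convex hull of $\mathcal S$. Then*

$$|\mathcal S|\le2^{(1+\theta)n/2}.$$

*Proof.* We verify the hypothesis of Lemma 2.3 with $\eta=(1-\theta)/2$. Fix $D\in\mathcal S$ and $i$, and let $\mathcal T=\{D'\in\mathcal S:d_i'\ne d_i\}$. If $\mathcal T$ is empty, take all weights to be zero.

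Otherwise, consider any probability distribution on $\mathcal T$. Let $\bar D$ be its mean, and let $p_j$ be the probability that $d_j'\ne d_j$. We claim that $p_j\ge\eta/(1-\eta)$ for some $j\ne i$.

If not, there is $t\in(1-\eta,1]$ such that $tp_j<\eta$ for all $j\ne i$. The matrix $\Delta=(1-t)D+t\bar D$ then satisfies

$$d_i\Delta_{ii}=1-2t<-\theta,\qquad d_j\Delta_{jj}=1-2tp_j>\theta\quad(j\ne i).$$

By Lemma 2.2(i), $\det(A-\Delta)$ and $\det(A-D)$ have opposite signs. The determinant therefore vanishes somewhere on the segment from $D$ to $\Delta$, contrary to the assumption.

By the minimax theorem, there is a probability vector $(q_j)_{j\ne i}$ such that

$$\sum_{j\in\mathcal I(D,D')\setminus\{i\}}q_j\ge\frac\eta{1-\eta}\qquad\text{for all }D'\in\mathcal T.$$

The weights $w_j=(1-\eta)q_j$ have the required properties. ∎

Call a method *jointly contractive* on a set of strict solutions if there is one norm on $\mathbb R^{2n}$ in which all the corresponding matrices $\mathcal G_D$ have operator norm less than one. The norm is arbitrary, and it may depend on the method and on the set.

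The criterion of [1, Remark 2.7] bounds the local Lipschitz constant of the map $\bar x\mapsto M_1^{-1}(N_2M_2^{-1}N_1\bar x+\tau|W\bar x|)$. At a strict solution this map is locally linear. With $\varepsilon=\|M_1^{-1}\|_2\|W\|_2$, the criterion reads

$$\varepsilon<1,\qquad 1-\frac1{2\varepsilon}<\tau<1,\qquad \|I-M_1^{-1}(A-\tau D)W\|_2\le1-2(1-\tau)\varepsilon. \tag{2.7}$$

Note that (2.7) forces $W$ to be nonsingular.

**COROLLARY 2.5.** *Let $\theta<1$. A set of strict solutions on which a method is jointly contractive has at most $2^{(1+\theta)n/2}$ elements. In particular, for any $M_1,M_2,\tau$, at most this many strict solutions satisfy (2.7). If (1.1) has exactly $2^n$ solutions, at least $2^{(1-\theta)n/2}$ such sets are needed to cover them.*

*Proof.* The matrix $\mathcal G_\Delta$ is affine in $\Delta$. Joint contractivity therefore gives $\rho(\mathcal G_\Delta)<1$ on the convex hull of the signatures. By (2.5) at $z=1$, the matrix $A-\Delta$ is nonsingular on this hull, and Theorem 2.4 applies.

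Under (2.7), put $c=(1-\tau)\varepsilon>0$ and use the norm

$$\|(u;v)\|=\max\{\|W^{-1}u\|_2,\ \tfrac23\|W^{-1}v\|_2\}.$$

Conjugation by $W$ turns the first block row of $\mathcal G_D$ into

$$\big[\,I-M_1^{-1}(A-\tau D)W,\quad(1-\tau)M_1^{-1}DW\,\big].$$

These blocks have 2-norms at most $1-2c$ and $c$. Hence $\|\mathcal G_D\|\le\max\{1-c/2,\,2/3\}<1$, in a norm independent of $D$. The last assertion follows by counting. ∎

We now drop the common norm. For an attracted strict solution $x^*$ with signature $D$, define its *amplification factor* by

$$\Lambda(x^*):=\max_{0\le z\le1}\|R_D(z)\|_\infty,\qquad R_D(z):=z\psi(z)C_D(z)^{-1}P. \tag{2.8}$$

The next proposition shows that a bound on $\Lambda(x^*)$ follows from any of three familiar requirements. These are limited sensitivity to evaluation errors (compare [5, Chapter 17]), limited transient growth, and a stability radius in the sense of [6].

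**PROPOSITION 2.6.** *Let a method attract the strict solution $x^*$ with signature $D$.*

*(a) Start (2.4) at $x^*$, and replace $|x^{(k)}|$ by $|x^{(k)}|+f$ for all $k\ge0$. If $\|x^{(k)}-x^*\|_\infty\le\Lambda\|f\|_\infty$ for all $k$ and all small $f$, then $\Lambda(x^*)\le\Lambda$.*

*(b) If the exact iteration satisfies*

$$\|x^{(k)}-x^*\|_\infty\le K\|x^{(0)}-x^*\|_\infty\qquad\text{for all }k\text{ and all }x^{(0)}\text{ near }x^*, \tag{2.9}$$

*then $\Lambda(x^*)\le\max\{1,|\tau|\}\,(1+K)\,\|(A-D)^{-1}\|_\infty$.*

*(c) If $\mu>0$ and $\rho(\mathcal G_{D+E})<1$ for all real $E$ with $\|E\|_\infty<\mu$, then $\Lambda(x^*)\le1/\mu$.*

*Proof.* By continuity it suffices to consider $0\le z<1$. Suppose that $v^{(-1)}=v^{(0)}=0$ and

$$v^{(k+1)}=(I-PA)v^{(k)}+PD\big(\tau v^{(k)}+(1-\tau)v^{(k-1)}\big)+Ph^{(k)},$$

where the vectors $h^{(k)}$ are bounded. Multiplying by $z^{k+1}$ and summing gives

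$$\sum_{k\ge0}z^kv^{(k)}=zC_D(z)^{-1}P\sum_{k\ge0}z^kh^{(k)}.$$

In (a), this applies to $v^{(k)}=x^{(k)}-x^*$, with $h^{(0)}=\tau f$ and $h^{(k)}=f$ for $k\ge1$. It yields $R_D(z)f=(1-z)\sum_kz^kv^{(k)}$, which has norm at most $\Lambda\|f\|_\infty$.

In (b), it applies to $v^{(k)}=x^{(0)}-x^{(k)}$, with $h^{(k)}=h:=(A-D)(x^{(0)}-x^*)$. It yields $R_D(z)h=\psi(z)(1-z)\sum_kz^kv^{(k)}$. Now use $|\psi(z)|\le\max\{1,|\tau|\}$ and $\|v^{(k)}\|_\infty\le(1+K)\|(A-D)^{-1}h\|_\infty$.

For (c), observe that

$$C_{D+E}(z)=C_D(z)\big(I-R_D(z)E\big). \tag{2.10}$$

If $R_D(z)\ne0$, choose $f$ and $j$ such that $\|f\|_\infty=1$ and $v=R_D(z)f$ has $|v_j|=\|R_D(z)\|_\infty$. The matrix $E=fe_j^T/v_j$ satisfies $R_D(z)Ev=v$, so $C_{D+E}(z)$ is singular. Hence $1/|v_j|=\|E\|_\infty\ge\mu$. ∎

**THEOREM 2.7.** *Suppose that $\theta<1$ or that (1.1) has exactly $2^n$ solutions, and let $\Lambda>0$. Then any method $(P,\tau)$ attracts at most*

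$$2^{\,n-n/(2\Lambda)}$$

*strict solutions with amplification factor at most $\Lambda$.*

*Proof.* Let $\mathcal S$ be the set of signatures of these solutions. Fix $D\in\mathcal S$ and an index $i$, and let $\widehat D=D-2d_ie_ie_i^T$. By (2.10),

$$\varphi(z):=1+2d_i\,e_i^TR_D(z)e_i=\frac{\det C_{\widehat D}(z)}{\det C_D(z)}.$$

This function is continuous on $[0,1]$, and $\varphi(0)=1$. Lemma 2.2(ii) gives

$$\varphi(1)=\frac{\det(A-\widehat D)}{\det(A-D)}<0.$$

Fix $z\in(0,1)$ with $\varphi(z)=0$, and omit this argument from now on. The row $r^T=e_i^TR_D$ satisfies

$$r_i=-d_i/2,\qquad \tfrac12\le\|r\|_1\le\Lambda. \tag{2.11}$$

Let $D'\in\mathcal S$ have $d_i'\ne d_i$. Applying (2.10) with $E=D'-D$, and using $C_{D'}R_{D'}=C_DR_D$, we get $R_D=\big(I+R_D(D-D')\big)R_{D'}$. The $i$th row of this identity is

$$r^T=g^TR_{D'},\qquad g:=e_i+(D-D')r.$$

Here $g_i=1+2d_ir_i=0$. Moreover, $|g_j|=2|r_j|$ for $j\in\mathcal I(D,D')\setminus\{i\}$, and all other entries of $g$ vanish. Since $\|R_{D'}\|_\infty\le\Lambda$, it follows that

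$$\|r\|_1\le\Lambda\|g\|_1=2\Lambda\sum_{j\in\mathcal I(D,D')\setminus\{i\}}|r_j|.$$

Thus the weights $w_j=|r_j|/\|r\|_1$, which do not depend on $D'$, satisfy (2.6) with $\eta=1/(2\Lambda)$. By (2.11), we have $\eta\le1$ and

$$\sum_{j\ne i}w_j=1-\frac1{2\|r\|_1}\le1-\eta.$$

Lemma 2.3 completes the proof. ∎

Counting, together with Proposition 2.6(b), gives the following consequence.

**COROLLARY 2.8.** *Suppose that (1.1) has exactly $2^n$ solutions and that each is attracted by one of $N$ methods.*

*(i) If each solution is attracted with amplification factor at most $\Lambda$, then $\log_2N\ge n/(2\Lambda)$.*

*(ii) Let $T\ge1$ and $\kappa=\max_D\|(A-D)^{-1}\|_\infty$, where $D$ ranges over the signature matrices. If each solution is attracted by a method that has $|\tau|\le T$ and satisfies (2.9) there, then*

$$\log_2N\ge\frac n{2T(1+K)\kappa}.$$

Under the Mangasarian–Meyer condition we have $\kappa<2$. Bounded $\tau$ and bounded transient growth then force exponentially many methods, however slowly they are allowed to converge.

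**REMARK 2.9.** If the 2-norm is used in (2.8), the proof of Theorem 2.7 applies with $w_j=r_j^2/\|r\|_2^2$ and $\eta=1/(4\Lambda^2)$. The resulting bound is $2^{n-n/(4\Lambda^2)}$.

## 3. Examples.

All the examples in this section are verified analytically. By Proposition 2.1, it is enough to specify $P$ and $\tau$. We start with the test problem that motivated the question.

**EXAMPLE 3.1.** [1, Example 3.5] *Let $n=1000$, $b=-\mathbf 1$, and $a_{ij}=0.5\cdot10^{-4}\,(1+(i+j)/n)$. Then no method is jointly contractive on three solutions.*

Here $\theta\le\|A\|_\infty<0.13$, and $A$ has rank two. Suppose that $D\ne D'$ are signatures of solutions on which a method is jointly contractive. As in the proof of Corollary 2.5, $A-\Delta$ is nonsingular on the convex hull of all such signatures, so its determinant has constant sign there. The columns of $A-(D+D')/2$ indexed by $\mathcal I(D,D')$ are columns of $A$. Hence $|\mathcal I(D,D')|\le2$, and Lemma 2.2(ii) excludes the value one.

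Three such signatures would therefore satisfy $\mathcal I(D,D')=\{i,j\}$ and $\mathcal I(D,D'')=\{i,l\}$ with $j\ne l$. Their mean $\Delta$ has the entries $-d_i/3$, $d_j/3$, $d_l/3$ in these positions and agrees with $D$ elsewhere. Since $\theta<1/3$, the determinants of $A-\Delta$ and $A-D$ have opposite signs, a contradiction.

Consequently, at least $2^{999}$ methods are needed to certify all solutions by (2.7). For this problem and this criterion, one method per solution cannot be improved by more than a factor of two.

For other matrices, the criterion (2.7) reaches the bound of Corollary 2.5.

**EXAMPLE 3.2.** *Let $n$ be even, and let $J$ be the direct sum of $n/2$ copies of $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Take $A=\theta J$ with $0<\theta<1/2$, and $b=-\mathbf 1$. Then one method satisfies (2.7) at $2^{n/2}$ solutions.*

This value of $\theta$ agrees with (1.3), and the equation has $2^n$ solutions by [9, Proposition 6]. Choose $M_1=(2/\theta)J$ and $M_2=M_1-A$, so that $W=2I$ and $\varepsilon=\theta$. If $d_{2j-1}=d_{2j}$ for all $j$, then $JD$ is orthogonal and skew-symmetric. For $|\tau|\le1$ we obtain

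$$\|I-M_1^{-1}(A-\tau D)W\|_2=\|(1-\theta^2)I-\tau\theta JD\|_2\le\sqrt{1-\theta^2+\theta^4}<1.$$

Thus (2.7) holds at all these $2^{n/2}$ signatures when $\tau<1$ is close to one. For fixed $n$ and small $\theta$, this number is exactly the integer part of $2^{(1+\theta)n/2}$.

For the next two examples, let $Z_{\ell,\sigma}$, with $\sigma=\pm1$, be the matrix of order $\ell$ with ones on the superdiagonal, $-\sigma$ in position $(\ell,1)$, and zeros elsewhere.

**EXAMPLE 3.3.** *Let $L\ge2$ divide $n$, let $1-2/L<\theta<1$, and let $A$ be the direct sum of $n/L$ copies of $\theta Z_{L,1}$. Then a set of $2^{(1-1/L)n}$ signature matrices satisfies the hypothesis of Theorem 2.4.*

Take all signature matrices whose diagonal blocks have determinant one. For a block $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_L)$ of a matrix in their convex hull,

$$\det(\Delta-\theta Z_{L,1})=\delta_1\cdots\delta_L+\theta^L.$$

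If the product is negative, the sign pattern of $\Delta$ differs from every admissible pattern. Hence $\sum_j|\delta_j|\le L-2$, and the product has modulus at most $(1-2/L)^L<\theta^L$. The determinant is therefore always positive.

As $\theta$ decreases to $1-2/L$, the number $(1+\theta)/2$ tends to $1-1/L$. Theorem 2.4 is thus attained in the limit at each of the values $\theta=0,\frac13,\frac12,\frac35,\dots$.

**EXAMPLE 3.4.** *Let $A=0$ and $b=-\mathbf 1$, and let $L\ge2$ be an integer. The least number $N$ of methods that attract all solutions with amplification factor at most $(L+1)/2$ satisfies*

$$\frac n{L+1}\le\log_2N\le\Big\lceil\frac nL\Big\rceil. \tag{3.12}$$

The lower bound is Corollary 2.8(i). For the upper bound, divide the indices into $\lceil n/L\rceil$ consecutive blocks of sizes $\ell_j\le L$. For each choice of signs $\sigma_j$, put

$$Z=\bigoplus_jZ_{\ell_j,\sigma_j},\qquad P=\frac\alpha\tau Z,\qquad\text{where }\cos\frac\pi L<\alpha<1,\quad\tau>1.$$

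Assign to this method the signatures $D$ whose $j$th block has determinant $\sigma_j$ for every $j$. A diagonal block $U$ of $ZD$, of order $\ell$, is then a signed permutation matrix with $U^\ell=-I$.

The corresponding eigenvalues of $\mathcal G_D$ satisfy

$$(\lambda-1)(\lambda-\alpha\zeta)=\alpha\zeta/\tau,\qquad\zeta^\ell=-1.$$

As $\tau\to\infty$, one root tends to $\alpha\zeta$, and the other equals

$$1+\frac1\tau\,\frac{\alpha\zeta}{1-\alpha\zeta}+O(\tau^{-2}),\qquad\text{where}\quad\operatorname{Re}\frac{\alpha\zeta}{1-\alpha\zeta}=\frac{\alpha(\operatorname{Re}\zeta-\alpha)}{|1-\alpha\zeta|^2}<0.$$

Hence all the assigned solutions are attracted when $\tau$ is large.

For $0<z\le1$, put $s=\tau(1-z)/(\alpha z\psi(z))\ge0$. Then $R_D(z)=(sI-ZD)^{-1}Z$. In each block,

$$\|(sI-U)^{-1}\|_\infty=\frac{\big\|\sum_{j=0}^{\ell-1}s^{\ell-1-j}U^j\big\|_\infty}{1+s^\ell}\le\frac{\sum_{j=0}^{\ell}s^j}{1+s^\ell}\le\frac{\ell+1}2,$$

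because $s^j+s^{\ell-j}\le1+s^\ell$. Since $R_D(0)=0$, this proves (3.12).

When $L$ divides $n$, each of these methods attracts $2^{n-n/L}$ solutions with amplification factor at most $\Lambda=(L+1)/2$. Letting $L$ grow shows that the bound of Theorem 2.7 cannot be replaced by $2^{n-cn/\Lambda}$ for any $c>1/2$.

Example 3.4 uses large values of $\tau$. The next example shows that Corollary 2.8(ii) has the right order in $n/\kappa$ already for $\tau=1$.

**EXAMPLE 3.5.** *Let $L\ge2$ divide $n$, and let the AVE consist of $n/L$ uncoupled copies of*

$$x_{i+1}-|x_i|=-2^{L-i}\quad(1\le i<L),\qquad-|x_L|=-1.$$

*Then $\kappa=L$. For every $K>1$, there are $2^{n/L}$ methods with $\tau=1$ such that each solution is attracted by one of them and satisfies (2.9).*

It suffices to treat one copy. Back substitution gives exactly $2^L$ solutions, with $1\le|x_i|\le2^{L-i+1}-1$. The matrix $(A-D)^{-1}$ is upper triangular with entries $\pm1$ on and above the diagonal, so $\kappa=L$.

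For $\sigma=\pm1$ and $0<\omega\le1/L$, define $Pv=(-\sigma\omega v_L,v_1,\dots,v_{L-1})^T$. Let $x^*$ have a signature $D$ with $\det D=\sigma$. After its $i$th entry is multiplied by $d_1\cdots d_{i-1}$, the error near $x^*$ takes the form $(a_k,a_{k-1},\dots,a_{k-L+1})^T$, where

$$a_{k+1}=a_k-\omega a_{k-L+1}\qquad(k\ge0).$$

Scale this linear recursion so that the initial error has maximum norm one. Then $|a_k|\le1+L\omega$ for $k\le L$. For $k\ge L-1$, the recursion implies

$$a_{k+1}=(1-\omega)a_k-\omega^2\sum_{j=k-2L+2}^{k-L}a_j.$$

The moduli of the coefficients add up to $1-\omega+(L-1)\omega^2<1$. Hence $a_k\to0$, and $|a_k|\le1+L\omega$ for all $k$. It remains to choose $\omega\le(K-1)/L$.

As $K$ decreases to one, the lower bound of Corollary 2.8(ii) on $\log_2N$ tends to $n/(4L)$. The construction has $\log_2N=n/L$.

Finally, the amplification factor cannot be replaced by the asymptotic convergence factor. The construction uses a sparse companion matrix of the kind studied in [4], with its cycles arranged to have few distinct endpoints.

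**EXAMPLE 3.6.** *Let $A=0$ and $b=-\mathbf 1$. There is a family of at most $2^{2\sqrt n+1}$ methods with $\tau=1$ such that, at each solution, one of them has $\rho(\mathcal G_D)=0$. That method reaches the solution in at most $n$ steps from every sufficiently close initial vector.*

Let $m=\lceil\sqrt n\rceil$. For $k=1,\dots,n$, put

$$t_k=\min\{m\lceil k/m\rceil,\ n\},\qquad s_k=t_k-k+1,$$

so that $1\le s_k\le m\le t_k$. Let $P$ have ones on the superdiagonal, the entry $-\binom nk$ in position $(t_k,s_k)$ for each $k$, and zeros elsewhere.

Every cycle in the directed graph of $P$ uses an arc $t_k\to s_k$. After using such an arc, it must visit $m$ before it can use another. The cycles are therefore exactly $s_k\to s_k+1\to\dots\to t_k\to s_k$. They all contain $m$, so no two are disjoint, and expansion of the determinant gives

$$\det(\lambda I-PD)=\lambda^n+\sum_{k=1}^n\binom nk\,d_{s_k}\cdots d_{t_k}\,\lambda^{n-k}.$$

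In particular, $P$ is nonsingular.

Divide the indices after $m$ into consecutive blocks of length $m$, the last possibly shorter. Let $\mathcal H$ be the group of signature matrices that have $d_1=\dots=d_m=1$ and whose entries have product one on each of these blocks. For $D\in\mathcal H$, the polynomial above is $(\lambda+1)^n$, so $(I+PD)^n=0$.

The index of $\mathcal H$ is $2^{m+\lceil n/m\rceil-1}\le2^{2\sqrt n+1}$. For each coset $S\mathcal H$, use the method $(PS,1)$. Near a solution with signature $D\in S\mathcal H$, each step multiplies the error by the nilpotent matrix $I+PSD$, which proves the assertion.

## 4. Concluding remarks.

For an AVE with exactly $2^n$ solutions, we showed that exponentially many Kellogg-type methods are needed if the amplification factor is bounded independently of $n$. The same holds if $\theta$ is bounded away from one from below and each method is analyzed in a single norm, as in [1]. The bound $2^{n-n/(2\Lambda)}$ for one method has the best possible constant. The bound $2^{(1+\theta)n/2}$ is attained by the criterion of [1] for even $n$ as $\theta\to0$.

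These results concern local convergence to strict solutions, and three questions remain open. Example 3.3 proves sharpness only for the matrix statement of Theorem 2.4, so the exact maximum for jointly contractive methods at a fixed $\theta>0$ is not determined. We do not know whether the dependence on $\Lambda^2$ in Remark 2.9 is necessary. Nor do we know whether the order $\sqrt n$ in the exponent of Example 3.6 can be reduced.
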